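# The Statistical Price of Top-K Sparse Softmax Gating: Cube-Root Rates for Misspecified Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-K gating lets a mixture of experts evaluate only a few experts per input, and existing theory suggests that this saving is statistically free. We show that it is not free when the model is misspecified. We fit a top-K Gaussian mixture of experts to data with a smooth density. For almost every such density, the best Kullback–Leibler approximation is unique. With dense gating, the maximum likelihood estimator (MLE) approaches it at rate $n^{-1/2}$. With sparse gating, if that approximation is discontinuous and its router is in general position, the rate is exactly $n^{-1/3}$ and the excess risk is of exact order $n^{-2/3}$. At regular approximations, the slowdown reaches every coordinate of every expert. No estimator restores the parametric rate on more than a null set of these densities. For $s$-smooth densities, the local minimax excess risk is $n^{-2s/(2s+1)}$, and smoothing the likelihood over input perturbations attains it. We make no curvature assumption on the population risk.

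## 1 Introduction

A mixture of experts (MoE) combines several predictors through an input-dependent gate (Jacobs et al., 1991). Its top-K variant evaluates only the $K$ highest-scoring experts, which makes very large models affordable (Shazeer et al., 2017; Fedus et al., 2022). The basic statistical question is whether this saving in computation is paid for in data.

So far the answer has been no. Nguyen et al. (2024) studied the MLE in the top-K Gaussian MoE and reported the same rates as for dense gating (Nguyen et al., 2023). Nguyen et al. (2026) derived a near-parametric density rate by counting routing patterns, and showed that sparsity can ease the recovery of poorly separated experts. These works assume that the data come from the model. Ghosh et al. (2026) allow misspecification and obtain the same estimation term $\widetilde{\mathcal O}(1/n)$ for dense and sparse least squares. Their oracle inequality multiplies the approximation error by three, so it does not give convergence to the best model. He et al. (2026) prove oracle bounds for an aggregation scheme. Nguyen et al. (2024, Section 5) left open the rate at which the misspecified top-K MLE approaches its best approximation. We address that problem and find that the answer to the basic question changes.

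Cube-root rates are classical for discontinuous criteria (Kim & Pollard, 1990). The closest results concern a single misspecified split point and its fitted levels (Bühlmann & Yu, 2002; Banerjee & McKeague, 2007; Song et al., 2016). Horowitz (1992, 1993) showed that smoothing accelerates the maximum score estimator to an optimal nonparametric rate. These analyses assume a unique optimal parameter with nondegenerate curvature. In an MoE the optimum may have coinciding or unused experts, or lie on the boundary of the parameter space, so we must derive a substitute for that assumption.

**Problem setup.** Fix $d\ge2$ and $1\le K\le k$, and let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. A parameter is a tuple $G=(\beta_{0i},\beta_{1i},a_i,b_i,\sigma_i)_{i=1}^k$ with $\sigma_i>0$. A common shift of the gates has no effect, so we impose $\sum_i\beta_{0i}=0$ and $\sum_i\beta_{1i}=0$. We call $(\beta_{1i})_i$ the *router*. For a $K$-element set $S\subset[k]$, put

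$$g_{G,S}(y|x):=\sum_{i\in S}\frac{\exp(\beta_{1i}^\top x+\beta_{0i})}{\sum_{j\in S}\exp(\beta_{1j}^\top x+\beta_{0j})}\,f(y|a_i^\top x+b_i,\sigma_i),$$

where $f(\cdot|\mu,\sigma)$ is the Gaussian density with mean $\mu$ and variance $\sigma$. Let $S_G(x)$ index the $K$ largest scores $\beta_{1i}^\top x$, with ties broken by index. The model of Nguyen et al. (2024) is $g_G(y|x):=g_{G,S_G(x)}(y|x)$. Dense gating is the case $K=k$. Write $\ell_{G,S}:=\log g_{G,S}$ and $\ell_G:=\log g_G$.

The data $(X_i,Y_i)_{i\le n}$ are i.i.d. with a joint density $p$, called the *truth*, and have empirical measure $\mathbb P_n$. The MLE is any measurable $\widehat G_n\in\Theta$ with

$$\mathbb P_n\ell_{\widehat G_n}\ge\sup_{G\in\Theta}\mathbb P_n\ell_G-1/n.$$

The model need not be closed, so let $\mathcal L$ be the set of almost-everywhere limits of sequences $\ell_{G_m}$ with $G_m\in\Theta$. A *projection* of $p$ is a maximizer $\bar\ell=\log\bar g$ of $\langle p,\ell\rangle:=\int p\ell\,dx\,dy$ over $\mathcal L$. We measure errors by

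$$\mathcal E_p(\ell):=\langle p,\bar\ell-\ell\rangle,\qquad \mathcal D(g,g'):=\mathbb E_X\big[h(g(\cdot|X),g'(\cdot|X))\big],$$

where $h$ is the Hellinger distance. Thus $\mathcal E_p(G):=\mathcal E_p(\ell_G)$ is the excess Kullback–Leibler risk.

**Universal assumptions.**

**(U.1) Parameter space.** $\Theta$ is compact. It is invariant under relabeling the experts and under rotating the router, that is, $\beta_{1i}\mapsto Q\beta_{1i}$ with $Q\in SO(d)$.

Fix $c_0>0$ small enough that $g_{G,S}\lesssim e^{-c_0y^2}$ on $\Theta$. For integers $s\ge0$, set $\|p\|_s:=\sup_y e^{c_0y^2}\|p(\cdot,y)\|_{W^{s,\infty}(\mathcal X)}$.

**(U.2) Base density.** $p_0$ is a probability density on $\mathcal X\times\mathbb R$ with $\|p_0\|_1<\infty$. It is continuous and positive on $U\times\mathbb R$, for some open ball $U\subset\mathcal X$ centered at the origin.

**(U.3) Almost every truth.** Let $\mathcal Q$ consist of all $q\in C_c^\infty(U\times\mathbb R)$ with $\int q(x,y)\,dy=0$ for every $x$. Fix $q_1,q_2,\ldots\in\mathcal Q$ with dense span. This means that each $q\in\mathcal Q$ is a $C^\infty$ limit of finite combinations supported in one compact subset of $U\times\mathbb R$. Scale them so that $\sum_j|q_j|\le p_0/2$ and $\sum_j\|q_j\|_s<\infty$ for every $s$. A statement holds for *almost every truth* if it holds almost surely for

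$$p=p_t:=p_0+\sum_jt_jq_j,\qquad t_j\ \text{i.i.d. uniform on }[-1,1].$$

Such $q_j$ exist by separability. The base $p_0$ is arbitrary, the perturbation can be arbitrarily small, and the law of $X$ is unchanged. This notion is a form of prevalence (Hunt et al., 1992).

**Challenge discussion.** **(1)** The model is non-convex and non-identifiable, so neither uniqueness of the projection nor growth of the risk around it is evident. **(2)** The routing boundaries move with the router. Lemma 1 of Nguyen et al. (2024) asserts that small perturbations leave the routing regions unchanged. A small rotation shows that this fails in our setting, and we do not use it. Moving a boundary by $\delta$ changes the population risk by $\mathcal O(\delta^2)$ but creates sampling noise of order $\sqrt{\delta/n}$.

**Contributions.**

**1. Density estimation.** We prove uniqueness and quadratic growth for almost every truth (Theorem 1) and find the exact rate of the MLE (Theorem 2). We rule out the parametric rate for all estimators (Theorem 3) and determine the optimal rate (Theorem 4).

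**2. Parameter estimation.** The expert parameters enter the likelihood smoothly, yet each of them inherits the slow rate (Theorem 5).

| Gating and estimator | Hellinger error | Excess risk |
|---|---|---|
| Dense, MLE | $\mathcal O_P(n^{-1/2})$ | $\mathcal O_P(n^{-1})$ |
| Top-K, MLE | $n^{-1/3}$, exact | $n^{-2/3}$, exact |
| Top-K, smoothed MLE, $s$-smooth truth | $\mathcal O_P(n^{-s/(2s+1)})$ | $n^{-2s/(2s+1)}$, locally minimax |

*Table 1: Rates for almost every truth. The top-K rows assume that the projection is nondegenerate and jumps (Definition 1).*

**High-level proof ideas.** The optimal value is convex in $t$, so it is twice differentiable almost everywhere along lines. This gives quadratic growth against each test function $q_j$. Related genericity results appear in Bolte et al. (2011) and Cox (2020). We then show that these tests control the experts and the routing boundaries simultaneously. Coinciding experts are handled through finite generation of analytic ideals, as in Roytwarf & Yomdin (1997). The density lower bounds come from rotating the router, and Theorem 3 also uses the translation argument of Bahadur (1964).

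**Organization.** Sections 2 and 3 treat density and parameter estimation. Section 4 gives practical implications and Section 5 concludes. All proofs are in the appendices.

**Notations.** Constants may depend on $d,k,K,\Theta$ and the truth, but not on $n$. We write $Z_n\asymp_Pr_n$ if for each $\eta>0$ there is $C$ with $\liminf_n\mathbb P(r_n/C\le Z_n\le Cr_n)\ge1-\eta$. A router is in *general position* if any $\min(k,d+1)$ of its vectors are affinely independent.

## 2 Density Estimation under Misspecified Settings

We use two properties of a projection.

**Definition 1.** The projection is *nondegenerate* if $K=k$, or if every limit point of every sequence $G_m\in\Theta$ with $\ell_{G_m}\to\bar\ell$ has its router in general position. It *jumps* if, for some $y$, the two one-sided limits of $\bar g(y|\cdot)$ differ on a relatively open piece of a hyperplane.

Nondegeneracy is automatic when all routers in $\Theta$ are in general position. For $k\le d+1$, this amounts to a lower bound on the $(k-1)$-th singular value of the router matrix. It places no condition on the experts or on the curvature of the risk. Proposition 1 gives settings in which both properties hold.

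**Lemma 1.** *For almost every truth $p$, the projection is unique, and there are constants $C_j$ with*
$$|\langle q_j,\ell-\bar\ell\rangle|\le C_j\,\mathcal E_p(\ell)^{1/2}\qquad\text{for all }j\text{ and all }\ell\in\mathcal L.$$

The next lemma turns this weak control into a pointwise envelope. Put $\omega(y):=e^{c_0y^2/4}$.

**Lemma 2.** *Let $\bar\ell$ be nondegenerate. Let $\rho:\Theta\to[0,\infty)$ satisfy $|\langle q_j,\ell_G-\bar\ell\rangle|\le C_j\rho(G)$ for all $j$ and $G$. Then, for every $\delta>0$ and all $x$ outside a fixed null set,*
$$\sup_{\rho(G)\le\delta}|\ell_G-\bar\ell|(x,y)\le F_\delta(x)\,\omega(y).$$
*Here $F_\delta$ is a sum of at most $C$ functions $\psi(\nu^\top x)$ with $\|\nu\|=1$, $0\le\psi\le C$ and $\int_{\mathbb R}\psi\le C\delta$, and $C$ does not depend on $\delta$. If $K=k$, one can take $F_\delta=C\delta$ on $\mathcal X$.*

**Theorem 1 (Uniqueness and quadratic growth).** *For almost every truth, the projection is unique. If it is nondegenerate, then $\mathcal E_p(G)\gtrsim\mathcal D(g_G,\bar g)^2$ for all $G\in\Theta$.*

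These three results are proved in Appendix A. For the main theorem, let $\mathrm{LR}_n:=n\,\mathbb P_n(\ell_{\widehat G_n}-\bar\ell)$ be the in-sample gain of the MLE over the projection.

**Theorem 2 (Density estimation rate).** *The following hold for almost every truth.*

*(i) If $K=k$, then $\mathcal D(g_{\widehat G_n},\bar g)=\mathcal O_P(n^{-1/2})$, $\mathcal E_p(\widehat G_n)=\mathcal O_P(n^{-1})$ and $\mathrm{LR}_n=\mathcal O_P(1)$.*

*(ii) If the projection is nondegenerate and jumps, then*
$$\mathcal D(g_{\widehat G_n},\bar g)\asymp_Pn^{-1/3},\qquad\mathcal E_p(\widehat G_n)\asymp_Pn^{-2/3},\qquad\mathrm{LR}_n\asymp_Pn^{1/3}.$$
*The upper bounds need only nondegeneracy. The lower bound on $\mathrm{LR}_n$ needs only the jump.*

No other estimator recovers the dense rates. The next result does not require nondegeneracy, and the estimator may know $p_0$ and all the $q_j$.

**Theorem 3 (No parametric rate).** *Let $\check g_n$ be any sequence of conditional density estimators. For almost every truth whose projection jumps, $\sqrt n\,\mathcal D(\check g_n,\bar g)$ is not bounded in probability. If $\log\check g_n\in\mathcal L$, the same holds for $n\,\mathcal E_p(\log\check g_n)$.*

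The MLE can nevertheless be improved. For an integer $s\ge1$, consider the condition

**(S$_s$)** $\|p_0\|_s<\infty$, and $p_0(x,y)=0$ for $\|x\|>1/2$.

Let $\kappa$ be a bounded function supported in $\mathcal X$, with integral one and vanishing moments of orders $1,\ldots,s-1$. Put $\tau_n:=n^{-1/(2s+1)}$ and $\varepsilon_n:=\tau_n^s$. The *smoothed MLE* $\widetilde G_n$ maximizes over $\Theta$, up to $1/n$, the criterion

$$\frac1n\sum_{i=1}^n\int\ell_G(X_i+\tau_n\xi,Y_i)\,\kappa(\xi)\,d\xi.$$

For $s=2$, $\kappa$ can be a symmetric probability density, and this is training with input noise. Let $\mathcal N_n(p)$ be the set of densities $p'$ that vanish for $\|x\|>1/2$ and satisfy $\|p'-p\|_s\le1$ and $\|p'-p\|_0\le\varepsilon_n$.

**Theorem 4 (Optimal rate).** *Assume* (S$_s$)*. The following hold for almost every truth $p$ with a nondegenerate projection $\bar g$.*

*(i) Uniformly over sampling densities $p'\in\mathcal N_n(p)$, we have $\mathcal E_{p'}(\widetilde G_n)=\mathcal O_P(\varepsilon_n^2)$ and $\mathcal D(g_{\widetilde G_n},\bar g)=\mathcal O_P(\varepsilon_n)$.*

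*(ii) If $\bar g$ jumps, there is $c>0$ such that, for large $n$, every estimator $\check G_n\in\Theta$ satisfies*
$$\sup_{p'\in\mathcal N_n(p)}\mathbb P_{p'}\big(\mathcal E_{p'}(\check G_n)\ge c\,\varepsilon_n^2\big)\ge1/4.$$

Theorems 2–4 are proved in Appendix B.

## 3 Parameter Estimation under Misspecified Settings

Parameter rates require an identifiable target. When $2\le K<k\le d+1$, call $G$ *regular* if it is interior to $\Theta$ among centered tuples, its router is affinely independent, and its variances are distinct. A projection is regular if it equals $\ell_{\bar G}$ for a regular $\bar G$.

**Proposition 1.** *(i) Let $K<k$. Suppose that every $G\in\Theta$ has its router in general position and has distinct pairs $(b_i,\sigma_i)$. Then every projection is nondegenerate and jumps.*

*(ii) A regular projection is nondegenerate, jumps, and determines $\bar G$ up to relabeling.*

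*(iii) Let $G_*$ be regular. Let $p_*$ have conditional density $g_{G_*}$ and a bounded covariate density that is positive on $U$. If $\int(1+y^2)|p-p_*|$ is small enough, then every projection of $p$ is regular.*

In setting (i), Theorem 2(ii) applies to almost every truth with no further condition. By (iii), it also applies when the routers in $\Theta$ are unrestricted within a ball, to smooth truths arbitrarily close to a correctly specified regular model.

Below, estimators are relabeled to be closest to $\bar G$.

**Theorem 5 (Parameter estimation rate).** *Assume* (S$_s$) *with $s\ge4$. Fix a nonzero linear functional $G\mapsto e^\top G$ on centered tuples, such as one coordinate of one expert. The following hold for almost every truth with a regular projection.*

*(i) $\|\widehat G_n-\bar G\|=\mathcal O_P(n^{-1/3})$, and for every $R>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(|e^\top(\widehat G_n-\bar G)|>Rn^{-1/3}\big)>0.$$

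*(ii) $\|\widetilde G_n-\bar G\|=\mathcal O_P(\varepsilon_n)$. This rate is locally optimal for $e^\top\bar G$: for large $n$ there is $p'\in\mathcal N_n(p)$ whose $n$-sample law is within total variation $1/2$ of that of $p$, and whose projections $\ell_{\bar G'}$ satisfy $|e^\top(\bar G'-\bar G)|\gtrsim\varepsilon_n$.*

The proofs are in Appendix C. The mechanism is that a misplaced boundary changes the inputs on which each expert is fitted. The main step is to show that this coupling vanishes only for a null set of truths.

## 4 Practical Implications

**1. Sparsity has a cost in samples.** To come within excess risk $\epsilon$ of its own best model, the dense MLE needs $\mathcal O(\epsilon^{-1})$ samples, while the sparse MLE needs order $\epsilon^{-3/2}$. Top-1 gating is included. This compares estimation errors only, since the two architectures have different approximation errors.

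**2. Counting parameters understates overfitting.** The in-sample gain of a sparse model over its projection grows like $n^{1/3}$. It eventually exceeds both the AIC and the BIC penalty.

**3. Noise has a statistical benefit.** For twice differentiable truths, input noise of size $n^{-1/5}$ lowers the excess risk from $n^{-2/3}$ to $n^{-4/5}$. The fitted model is still an ordinary top-K MoE.

## 5 Conclusion and Future Directions

Under misspecification, a finite-dimensional top-K MoE contains a nonparametric problem: its best routing boundaries depend on the values of the truth along hyperplanes. This explains both the cube-root rate of the MLE and the absence of parametric estimators.

Three questions remain open. Our upper bounds assume general position, although uniqueness and Theorem 3 do not. Our constants are not explicit in $d$, $k$ and $K$. Finally, our upper bounds concern global maximizers, which gradient training need not find.

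## A Proofs for the Projection

### A.1 Preliminaries

**(F1)** Each $\ell_{G,S}$ is real analytic in $(G,x,y)$. The function and each of its derivatives in $(G,x)$ are bounded by a polynomial in $y$, uniformly on $\Theta\times\mathcal X$.

**(F2)** Every sequence in $\Theta$ has a subsequence along which $G_m\to G$ and each difference $\beta_{1i}-\beta_{1j}$ either is always zero or has a convergent direction. Off finitely many hyperplanes through the origin, the ranking of the scores then stabilizes. Hence every $\ell\in\mathcal L$ has the form $\ell_{G,S(x)}(x,y)$, with $S(\cdot)$ constant on each of the resulting open cones. By dominated convergence, $\mathcal L$ is the closure of $\{\ell_G\}$ in $L^1(e^{-c_0y^2}dx\,dy)$, and it is compact. The map $G\mapsto\ell_G$ is continuous wherever the router vectors are distinct, and everywhere if $K=k$.

**(F3)** Model densities are bounded below on compact sets, and the covariate density is bounded below on compact subsets of $U$. So, for $q\in\mathcal Q$, the best constant $c(q)$ in
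$$|\langle q,\ell-\ell'\rangle|\le c(q)\,\mathcal D(e^\ell,e^{\ell'}),\qquad\ell,\ell'\in\mathcal L,$$
is at most $C\sup|q|$. Here $C$ depends only on a compact set containing the support of $q$.

**(F4)** Suppose that $\ell,\ell'\in\mathcal L$ and $\langle q_j,\ell-\ell'\rangle=0$ for all $j$. Then $\ell-\ell'$ does not depend on $y$ when $x\in U$. Both are conditional log-densities, so they agree there. By analyticity on cones, $\ell=\ell'$.

### A.2 Proof of Lemma 1

Let $\mathcal Q_0$ be the set of finite rational combinations of the $q_j$. For $q\in\mathcal Q_0$, the function
$$\varphi_q(\zeta):=\max_{\ell\in\mathcal L}\langle p_t+\zeta q,\ell\rangle$$
is convex and Lipschitz on $\mathbb R$. Its derivative is monotone, so it has a second-order expansion at almost every point. By Fubini's theorem, for almost every $t$ and all $q\in\mathcal Q_0$,
$$\varphi_q(\zeta)=\varphi_q(0)+\zeta\varphi_q'(0)+\tfrac12\zeta^2\varphi_q''(0)+o(\zeta^2).\tag{1}$$
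Together with the Lipschitz property, this gives $\varphi_q(\zeta)\le\varphi_q(0)+\zeta\varphi_q'(0)+C_q\zeta^2$ for all $\zeta$. Therefore every $\ell\in\mathcal L$ satisfies
$$\zeta\big(\langle q,\ell\rangle-\varphi_q'(0)\big)-C_q\zeta^2\le\mathcal E_p(\ell).$$
Optimizing over $\zeta$ yields $(\langle q,\ell\rangle-\varphi_q'(0))^2\le4C_q\mathcal E_p(\ell)$. Every projection thus has $\langle q,\bar\ell\rangle=\varphi_q'(0)$. This proves the inequality, and uniqueness follows from (F4). ∎

### A.3 Finitely Many Tests Control an Analytic Family

**Lemma 3.** *Let $F$ be a real analytic map from a neighborhood of $0\in\mathbb R^m$ into a Banach space $B$. Let $B_0\subset B^*$ be a subspace that separates the points of the linear span of the Taylor coefficients of $F$. Then there are $\lambda_1,\ldots,\lambda_N\in B_0$ with $\|F(v)\|\lesssim\max_i|\lambda_iF(v)|$ near $0$.*

*Proof.* The ring of convergent power series is Noetherian and local. Let $\mathfrak m$ be its maximal ideal. The ideal $\mathfrak I$ generated by $\{\lambda F:\lambda\in B_0\}$ is generated by finitely many $\lambda_iF$.

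Take $\lambda\in B^*$ and $r\ge1$. On the finite-dimensional span of the coefficients of degree less than $r$, $\lambda$ agrees with an element of $B_0$. Hence $\lambda F\in\mathfrak I+\mathfrak m^r$. By Krull's intersection theorem, $\bigcap_r(\mathfrak I+\mathfrak m^r)=\mathfrak I$, so $\lambda F\in\mathfrak I$.

It follows that $B^*$ is the union, over integers $M\ge1$, of the closed, convex, symmetric sets
$$\big\{\lambda:|\lambda F(v)|\le M\max_i|\lambda_iF(v)|\text{ whenever }\|v\|\le1/M\big\}.$$
By Baire's theorem, one of them contains a ball around $0$. Take the supremum over this ball. ∎

### A.4 Proof of Lemma 2

Let $\mathcal R$ be the compact set of limit points of sequences $G_m$ with $\ell_{G_m}\to\bar\ell$. Fix $G_0\in\mathcal R$. By (F2), $\ell_{G_0}=\bar\ell$.

A *cell* of a router is a set $S$ that is the strict top-$K$ set for some $x$. A *wall* is a triple $W=(I,i,j)$ with $|I|=K-1$ such that, for some $x$, the scores of $i$ and $j$ are equal, those in $I$ are larger, and the rest are smaller. We use the same words for the corresponding cones of inputs. For a wall of $G_0$, define
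$$J_W:=\ell_{G_0,I\cup\{i\}}-\ell_{G_0,I\cup\{j\}},\qquad\nu_W(G):=\frac{\beta_{1i}-\beta_{1j}}{\|\beta_{1i}-\beta_{1j}\|},\qquad\gamma_W(G):=\|\nu_W(G)-\nu_W\|,$$
where $\nu_W:=\nu_W(G_0)$. If $J_W\not\equiv0$, let $r_W\ge0$ be its order of vanishing along $\nu_W^\perp\times\mathbb R$. Our local loss is
$$\Delta(G):=\Delta_0(G)+\sum_{W:J_W\not\equiv0}\gamma_W(G)^{r_W+1},\qquad\Delta_0(G):=\max_{S}\sup_{x,y}\frac{|\ell_{G,S}-\ell_{G_0,S}|}{\omega(y)},$$
with the maximum over the cells of $G_0$. If $K=k$, there is one cell and no wall, and Step 2 is trivial.

**Step 1: The smooth part.** Fix a cell $S$ and put
$$F(G):=\frac{g_{G,S}}{g_{G_0,S}}-1=\sum_{l\in S}\pi_l\,(e^{R_l(G)}-1).$$
Here $\pi_l(x,y)\in[0,1]$ are the posterior weights at $G_0$. Each $R_l(G)$ is quadratic in $y$, with coefficients that are holomorphic in $G$ and of size $\mathcal O(\|G-G_0\|)$, uniformly in $x$. By Cauchy's estimates, $F$ is analytic near $G_0$ in the space of continuous functions with norm $\sup|F|/\sqrt\omega$.

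Any combination $\phi$ of its Taylor coefficients is analytic in $(x,y)$ and satisfies $\int g_{G_0,S}\,\phi\,dy=0$. If $\phi$ is annihilated by all $q\in\mathcal Q$ supported over the cell, then it is free of $y$ on an open set of inputs, and hence zero. So Lemma 3 applies with these tests.

On the supports of the finitely many tests it provides, $\ell_G-\bar\ell=\log(1+F)=F+\mathcal O(\|F\|^2)$ for $G$ near $G_0$. Also $1+F\gtrsim\omega^{-1/2}$, so $|\log(1+F)|\lesssim\|F\|\,\omega$ everywhere. Hence there are $q^{(1)},\ldots,q^{(N)}\in\mathcal Q$ with
$$\Delta_0(G)\lesssim\max_i|\langle q^{(i)},\ell_G-\bar\ell\rangle|\qquad\text{near }G_0.\tag{2}$$

**Step 2: A pointwise bound.** For a router in general position and $x\ne0$, the router vectors tied at any one score are affinely independent. So any ordering of them, with ties allowed, is realized arbitrarily close to $x$. This has two consequences. First, $x$ lies in the closure of the cell $S_G(x)$. Second, by taking limits of unit vectors, every cell or wall of a router close enough to that of $G_0$ is also a cell or wall of $G_0$.

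For $G$ near $G_0$, move the router linearly from $G_0$ to $G$. The inputs with a triple tie somewhere along this path lie in a one-parameter family of subspaces of codimension two, so they form a null set. For almost every $x$, the active set therefore changes by single swaps across walls of $G_0$, and each pair swaps at most once. If $W$ is crossed, then $\nu_W^\top x$ and $\nu_W(G)^\top x$ have opposite signs, so $|\nu_W^\top x|\le\gamma_W(G)$.

By (F1), $|J_W|\lesssim|\nu_W^\top x|^{r_W}\omega(y)$. Summing over the swaps gives
$$|\ell_G-\bar\ell|\lesssim\omega(y)\Big[\Delta_0(G)+\sum_{W:J_W\not\equiv0}|\nu_W^\top x|^{r_W}\mathbf 1\{|\nu_W^\top x|\le\gamma_W(G)\}\Big].\tag{3}$$
The right side is upper semicontinuous in $x$. By the first consequence above, (3) extends to every $x$ at which $G_0$ has no ties. The bracket has integral $\mathcal O(\Delta(G))$ over $\mathcal X$.

**Step 3: $\Delta\lesssim\rho$ near $G_0$.** Suppose not. Then there are $G_m\to G_0$ with $\Delta_m:=\Delta(G_m)>0$ and $\rho(G_m)=o(\Delta_m)$. By (3) and the density of the span of the $q_j$,
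$$\langle q,\ell_{G_m}-\bar\ell\rangle=o(\Delta_m)\qquad\text{for every }q\in\mathcal Q.\tag{4}$$
By (2), $\Delta_0(G_m)=o(\Delta_m)$. Along a subsequence, some wall $W=(I,i,j)$ therefore has $\gamma_m^{r+1}\gtrsim\Delta_m$, where $\gamma_m:=\gamma_W(G_m)$ and $r:=r_W$. We may also assume that $(\nu_W(G_m)-\nu_W)/\gamma_m$ converges to a unit vector $v\perp\nu_W$.

Write $x=z+u\nu_W$ with $z\perp\nu_W$, and expand $J_W=u^r\phi(z,y)+\mathcal O(|u|^{r+1})$. By analyticity, there is $z_0\in W\cap U$ with $v^\top z_0\ne0$ and $\phi(z_0,\cdot)\not\equiv0$. The function $\phi(z_0,\cdot)$ is not constant. Indeed, the identity $\int g_{G_0,I\cup\{j\}}(e^{J_W}-1)\,dy=0$, read at order $u^r$, would force the constant to be zero.

Near $z_0$, only the two cells adjacent to $W$ are active, and under $G_m$ they meet at $u=-\gamma_m(v^\top z+o(1))$. For $q$ supported there, integrating in $u$ gives
$$\langle q,\ell_{G_m}-\bar\ell\rangle=-\frac{\gamma_m^{r+1}}{r+1}\iint q(z,y)\,\phi(z,y)\,(-v^\top z)^{r+1}\,dz\,dy+o(\Delta_m).$$
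Some such $q\in\mathcal Q$ makes the integral nonzero, which contradicts (4).

**Step 4: Conclusion.** Cover $\mathcal R$ by finitely many neighborhoods on which (3) and Step 3 hold. Outside them, $\rho\ge\delta_0$ for some $\delta_0>0$, because $\rho(G_m)\to0$ implies $\ell_{G_m}\to\bar\ell$ by (F2) and (F4).

For $\delta<\delta_0$, add the finitely many bounds (3), replacing $\Delta_0$ by $C\delta$ and $\gamma_W$ by $(C\delta)^{1/(r_W+1)}$. Each term has the required form, since a constant on $\mathcal X$ is a multiple of $\mathbf 1\{|x_1|\le1\}$. For $\delta\ge\delta_0$, a constant envelope suffices by (F1). ∎

### A.5 Proof of Theorem 1

By Lemma 1, Lemma 2 applies with $\rho=\mathcal E_p^{1/2}$. We have $|\sqrt{g_G}-\sqrt{\bar g}|\lesssim e^{-c_0y^2/2}|\ell_G-\bar\ell|$ and $\int_{\mathcal X}F_\delta\lesssim\delta$. Hence
$$\mathcal D(g_G,\bar g)+\int|\ell_G-\bar\ell|\,e^{-c_0y^2}dx\,dy\lesssim\mathcal E_p(G)^{1/2}.\tag{5}$$
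Uniqueness is part of Lemma 1. ∎

## B Proofs for Density Estimation

We repeatedly use two standard facts. First, $1+\chi^2(p'^{\otimes n},p^{\otimes n})\le e^{n\chi^2(p',p)}$. Second, total variation is at most $\frac12\sqrt{\chi^2}$. In particular, $\chi^2(p',p)\le1/(2n)$ implies that the $n$-sample laws are within total variation $1/2$.

### B.1 Empirical Process Bounds

The family $\{\ell_G\}$, with $G$ ranging over all tuples, is definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), so the family is VC-subgraph (Laskowski, 1992). The same then holds for $\{\ell_G-\bar\ell\}$.

We use two results of van der Vaart & Wellner (1996). A VC-subgraph class with envelope $F$ has $L^r(Q)$ covering numbers at radius $\epsilon\|F\|_{L^r(Q)}$ that are polynomial in $1/\epsilon$, uniformly in $Q$ (Theorem 2.6.7). Such a bound for $r=2$ implies $\mathbb E\sup|(\mathbb P_n-P)\phi|\lesssim n^{-1/2}\|F\|_{L^2(P)}$ (Theorem 2.14.1).

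Let $\rho$ be as in Lemma 2, and let the sampling law $P$ have a density $p'$ with $\|p'\|_0\le C$. Since $\int F_\delta^2\lesssim\delta$, the quantity $Z(\delta):=\sup_{\rho(G)\le\delta}|(\mathbb P_n-P)(\ell_G-\bar\ell)|$ satisfies
$$\mathbb EZ(\delta)\lesssim\sqrt{\delta/n},\qquad\text{and}\qquad\mathbb EZ(\delta)\lesssim\delta/\sqrt n\ \text{ if }K=k.\tag{6}$$

We also need a peeling bound. Let $Z$ be any nonnegative nondecreasing process. Suppose that $n\alpha^2\ge1$, that $\mathbb EZ(\delta)\le\eta\alpha\delta$ for $\delta\ge\alpha$, and that $\hat\rho^2\le C\alpha\hat\rho+Z(\hat\rho)+1/n$. Then, for all $R$ larger than a constant depending only on $C$,
$$\mathbb P(\hat\rho>R\alpha)\le8\eta/R.\tag{7}$$
Indeed, $2^jR\alpha<\hat\rho\le2^{j+1}R\alpha$ implies $Z(2^{j+1}R\alpha)\ge4^jR^2\alpha^2/2$. Apply Markov's inequality and sum over $j\ge0$.

### B.2 Rotating the Router

**Lemma 4.** *Let the projection $\bar\ell$ of a truth $p$ jump. There are a curve $\ell^\theta\in\mathcal L$ with $\ell^0=\bar\ell$ and a linear functional $\Lambda$ with the following properties.*

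*(a) Whenever $\|q\|_1<\infty$, we have $|\Lambda(q)|\lesssim\|q\|_0$ and $|\langle q,\ell^\theta-\bar\ell\rangle-\theta\Lambda(q)|\lesssim\|q\|_1\theta^2$. Moreover, $\Lambda(p)=0$.*

*(b) There is $V>0$ such that, for $u,u'>0$ and $\theta\downarrow0$,*
$$\theta^{-1}\langle p,(\ell^{u\theta}-\bar\ell)(\ell^{u'\theta}-\bar\ell)\rangle\to V\min(u,u'),\qquad\langle p,|\ell^\theta-\bar\ell|^3\rangle=\mathcal O(\theta).$$

*(c) There are $q^\tau\in\mathcal Q$, supported in sets of measure $\mathcal O(\tau)$ inside a fixed compact set, with $\|q^\tau\|_s\lesssim\tau^{-s}$ for each $s\ge0$ and $\lim_{\tau\downarrow0}\Lambda(q^\tau)\ne0$.*

*Proof.* Write $\bar\ell=\ell_{G,S(x)}$ as in (F2), and let $\nu$ be a unit normal of a hyperplane with a jump. Choose a unit vector $\nu'\perp\nu$, and let $Q_\theta$ rotate the plane they span by the angle $\theta$. Let $G_\theta$ be $G$ with its router rotated by $Q_\theta$. Put
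$$\ell^\theta:=\ell_{G_\theta,\,S(Q_\theta^{-1}x)}.$$
Rotating an approximating sequence shows that $\ell^\theta\in\mathcal L$.

Use polar coordinates $(r,\vartheta)$ in this plane, and coordinates $z$ on its orthogonal complement. For almost every $(r,z)$, the map $S(\cdot)$ equals $S_m$ on arcs $(\vartheta_m,\vartheta_{m+1})$, and there are at most $k^2$ arcs. Thus
$$\langle q,\ell^\theta\rangle=\int r\,dr\,dz\sum_m\int_{\vartheta_m+\theta}^{\vartheta_{m+1}+\theta}d\vartheta\int q\,\ell_{G_\theta,S_m}\,dy.$$
By (F1), the derivative in $\theta$ is Lipschitz with constant $\mathcal O(\|q\|_1)$. At zero it equals
$$\Lambda(q)=\big\langle q,\ \partial_\theta\ell_{G_\theta,S(x)}|_{\theta=0}\big\rangle+\iint qJ\,dy\,\mu(dx).$$
Here $J=\ell_{G,S_{m-1}}-\ell_{G,S_m}$ at the endpoint $\vartheta_m$, and $\mu$ is the measure $r\,dr\,dz$ on the endpoints. Since $\theta=0$ maximizes $\langle p,\ell^\theta\rangle$, we have $\Lambda(p)=0$. This proves (a).

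Off the arcs $(\vartheta_m,\vartheta_m+\theta)$, the difference $\ell^\theta-\bar\ell$ is at most $\theta$ times a polynomial in $y$. On these arcs it tends to $J$. Dominated convergence gives (b) with $V=\iint pJ^2\,dy\,d\mu$.

By analyticity, there is $x_0\in U\cap\nu^\perp$, on no other hyperplane of (F2), with $\nu'^\top x_0\ne0$ and $J(x_0,\cdot)\not\equiv0$. Hence $V>0$. A nonzero difference of log-densities is not constant in $y$. So some $q\in\mathcal Q$ supported near $x_0$ has $\iint qJ\,dy\,d\mu\ne0$. Take a smooth, compactly supported $\chi_0:\mathbb R\to[0,1]$ that equals one near zero. Then $q^\tau:=\chi_0(\nu^\top x/\tau)\,q$ satisfies (c). ∎

### B.3 Proof of Theorem 2

Each fixed $\ell\in\mathcal L$ is an almost-everywhere limit of model log-densities. Hence $\mathbb P_n\ell_{\widehat G_n}\ge\mathbb P_n\ell-1/n$ almost surely.

**Upper bounds.** Take $\rho=\mathcal E_p^{1/2}$ and $\hat\rho=\rho(\widehat G_n)$. Then $\hat\rho^2\le Z(\hat\rho)+1/n$. By (6) and (7), $\hat\rho=\mathcal O_P(\alpha)$ with $\alpha=n^{-1/3}$, or with $\alpha=n^{-1/2}$ if $K=k$. The remaining upper bounds follow from (5), (6) and $-1\le\mathrm{LR}_n\le nZ(\hat\rho)$.

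**Lower bounds.** Consider the process $u\mapsto n^{2/3}\mathbb P_n(\ell^{un^{-1/3}}-\bar\ell)$ for $u>0$. By Lemma 4(a), its mean is at least $-Cu^2$. By Lemma 4(b) and Lyapunov's theorem, its centered finite-dimensional laws converge to those of $\sqrt V B(u)$, where $B$ is a Brownian motion.

Almost surely, $\sqrt VB(u)-Cu^2>0$ for some rational $u>0$. So for each $\eta>0$, using finitely many values of $u$, we find $\epsilon>0$ with
$$\liminf_n\mathbb P(\mathrm{LR}_n\ge\epsilon n^{1/3})\ge1-\eta.$$

Now let $\rho(G)$ be either $\mathcal E_p(G)^{1/2}$ or $\mathcal D(g_G,\bar g)$. Both satisfy the hypothesis of Lemma 2, by Lemma 1 and (F3). If $\rho(\widehat G_n)\le\delta n^{-1/3}$, then $\mathrm{LR}_n\le nZ(\delta n^{-1/3})$, because $\mathcal E_p\ge0$. By (6) and Markov's inequality,
$$\limsup_n\mathbb P\big(\rho(\widehat G_n)\le\delta n^{-1/3}\big)\le\eta+C\sqrt\delta/\epsilon.$$
This is at most $2\eta$ for small $\delta$. ∎

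### B.4 Proof of Theorem 3

Fix either of the two normalized losses. For an integer $M$, let $B_M$ be the set of $t$ with a unique projection for which, for every $n$, the loss is at most $M$ with probability at least $0.9$. If the loss is bounded in probability at such a $t$, then $t\in B_M$ for some $M$. It suffices to show that the projection does not jump for almost every $t\in B_M$.

Let $q=\sum_ju_jq_j\in\mathcal Q_0$ satisfy $\int q^2/p_0\le1/4$. Translation is continuous in $L^1$. So, for almost every $t\in B_M$ and every such $q$, the point $t'=t+u/\sqrt n$ belongs to $B_M$ for infinitely many $n$. Fix such a $t$ at which (1) holds.

Put $p=p_t$, $p'=p_{t'}$ and $\zeta=n^{-1/2}$. Since $p\ge p_0/2$, we have $\chi^2(p',p)\le1/(2n)$. Hence some sample has loss at most $M$ under both truths. For every $\ell\in\mathcal L$,
$$\varphi_q(0)+\varphi_q(\zeta)-2\varphi_q(\zeta/2)\le\mathcal E_p(\ell)+\mathcal E_{p'}(\ell).$$
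For the excess risk, take $\ell$ to be the estimate from that sample, so the right side is at most $2M/n$. For the Hellinger loss, the projections $\bar\ell$ and $\bar\ell'$ are within distance $2M\zeta$. Taking $\ell=\bar\ell$, the right side is then at most $\zeta\langle q,\bar\ell'-\bar\ell\rangle\le2Mc(q)/n$. In both cases, (1) gives
$$\varphi_q''(0)\le8M\max\{1,c(q)\}.\tag{8}$$

Suppose that $\bar\ell$ jumps. By Lemma 4(a), there is $C_p>0$, independent of $q$, with
$$\varphi_q(\zeta)\ge\langle p+\zeta q,\ell^\theta\rangle\ge\varphi_q(0)+\zeta\varphi_q'(0)+\zeta\theta\Lambda(q)-C_p\theta^2-C\|q\|_1|\zeta|\theta^2.$$
Taking $\theta=\zeta\Lambda(q)/(2C_p)$ and letting $\zeta\to0$ gives $\varphi_q''(0)\ge\Lambda(q)^2/(2C_p)$.

Finally, choose $q\in\mathcal Q_0$ sufficiently close to $c_1\tau^{-1/2}q^\tau$, where $c_1>0$ is a small constant. Then $\int q^2/p_0\le1/4$, $c(q)\lesssim\tau^{-1/2}$ and $\Lambda(q)^2\gtrsim\tau^{-1}$. This contradicts (8) for small $\tau$. ∎

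### B.5 Proof of Theorem 4

Put $\rho=\mathcal E_p^{1/2}$ and $\tau=\tau_n$.

**Part (i).** Let $T\phi(x,y):=\int\phi(x+\tau\xi,y)\kappa(\xi)\,d\xi$, and let $|T|$ be the same operator with $|\kappa|$. The class $\{T(\ell_G-\bar\ell):\rho(G)\le\delta\}$ has envelope $\widetilde F:=|T|(F_\delta\omega)$. Each ridge function in $|T|F_\delta$ is bounded by $C\delta/\tau$ and has integral $\mathcal O(\delta)$. So $\|\widetilde F\|_{L^2(p')}\lesssim\delta/\sqrt\tau$.

To bound the covering numbers, fix a probability measure $Q$ and define $Q'$ by $\int\phi\,dQ':=\int\widetilde F\cdot|T|\phi\,dQ$. For $\phi,\phi'$ in the unsmoothed class,
$$\|T\phi-T\phi'\|_{L^2(Q)}^2\le2\int|\phi-\phi'|\,dQ',\qquad\int F_\delta\omega\,dQ'=\|\widetilde F\|_{L^2(Q)}^2.$$
The polynomial $L^1(Q')$ covering bound therefore gives a polynomial $L^2(Q)$ bound for the smoothed class. Its empirical modulus satisfies
$$\mathbb E\widetilde Z(\delta)\lesssim\delta/\sqrt{n\tau}=\varepsilon_n\delta.$$

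Next, $\langle p',T\phi\rangle=\langle p'_\tau,\phi\rangle$, where $p'_\tau(x,y):=\int p'(x-\tau\xi,y)\kappa(\xi)\,d\xi$. Taylor's theorem gives $\|p'_\tau-p\|_0\lesssim\varepsilon_n$. By (5),
$$\big|\langle p'',\ell_G-\bar\ell\rangle+\rho(G)^2\big|\lesssim\varepsilon_n\rho(G)\qquad\text{for }p''\in\{p',p'_\tau\}.\tag{9}$$
Thus $\hat\rho=\rho(\widetilde G_n)$ satisfies $\hat\rho^2\le C\varepsilon_n\hat\rho+\widetilde Z(\hat\rho)+1/n$. By (7), $\hat\rho=\mathcal O_P(\varepsilon_n)$, uniformly in $p'$. Now (5) bounds $\mathcal D$, and (9) gives $\mathcal E_{p'}(\widetilde G_n)\lesssim\varepsilon_n^2+\hat\rho^2$.

**Part (ii).** Let $p':=p+c_1\varepsilon_nq^\tau$. For a small constant $c_1>0$ and large $n$, we have $p'\in\mathcal N_n(p)$ and $\chi^2(p',p)\le Cc_1^2\tau^{2s+1}\le1/(2n)$. By Lemma 4,
$$\sup_\theta\langle p',\ell^\theta-\bar\ell\rangle\ge\sup_\theta\big(c_1\varepsilon_n\Lambda(q^\tau)\theta-C\theta^2\big)\ge c_2\varepsilon_n^2$$
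for some $c_2>0$. If $\mathcal E_p(G)<c\varepsilon_n^2$, then (9) gives $\langle p',\ell_G-\bar\ell\rangle\le C\sqrt c\,\varepsilon_n^2$. For small $c$, this forces $\mathcal E_{p'}(G)\ge c\varepsilon_n^2$. So every estimate fails under $p$ or under $p'$, and the two failure probabilities sum to at least $1/2$. ∎

## C Proofs for Parameter Estimation

### C.1 Proof of Proposition 1

**Part (i).** Nondegeneracy is immediate, and $\bar\ell=\ell_G$ for some $G\in\Theta$. For generic $x$ we have $S_G(x)\ne S_G(-x)$. A path from $x$ to $-x$ that avoids triple ties therefore crosses a wall $W$. Finite Gaussian mixtures are identifiable and the $(b_i,\sigma_i)$ are distinct, so $J_W(0,\cdot)\not\equiv0$. By continuity, $\bar g$ jumps on $W$ near the origin.

**Part (ii).** Let $\bar G$ be regular, so that every $K$-element set is a cell. Suppose that $G_m\to G$ and that $\ell_{G_m}\to\ell_{\bar G}$ on $U\times\mathbb R$. By (F2), for each $S$ there is $S'$ with $g_{\bar G,S}=g_{G,S'}$ on an open set of inputs.

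By identifiability, all $k$ experts of $\bar G$ appear in $G$. After relabeling, $S'=S$ and the weights agree. Since $K\ge2$, the weight ratios determine all gate differences, and centering gives $G=\bar G$. This proves nondegeneracy and uniqueness, and the jump follows as in (i).

A diagonal argument gives a further consequence: elements of $\mathcal L$ that converge to $\ell_{\bar G}$ on $U\times\mathbb R$ are eventually of the form $\ell_G$, with $G$ regular and $G\to\bar G$.

**Part (iii).** As $p\to p_*$, every limit point of the projections maximizes $\langle p_*,\cdot\rangle$. By Gibbs' inequality, it equals $\ell_{G_*}$ on $U\times\mathbb R$. Apply the preceding consequence. ∎

### C.2 Proof of Theorem 5

Write $L_q(G):=\langle q,\ell_G\rangle$. For a direction $v$ in parameter space, let $v_{0i}$ and $v_{1i}$ be its gate components. Define
$$z_l:=\exp(\beta_{1l}^\top x+\beta_{0l})f(y|a_l^\top x+b_l,\sigma_l),\qquad P_l^v:=\partial_v\log z_l.$$
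Each $P_l^v$ is a polynomial of degree at most two in $(x,y)$. Also define
$$N(G):=\{v:\text{there is }\lambda\in\mathbb R\text{ with }v_{1i}=\lambda\beta_{1i}\text{ for all }i\}.$$
These directions move no wall. For regular $G$, comparing triangles of router vectors shows that $v\in N(G)$ exactly when each $v_{1i}-v_{1j}$ is parallel to $\beta_{1i}-\beta_{1j}$.

**Step 1: Smoothness and curvature.** Near a regular $G_0$, there are invertible matrices $A_G$, smooth in $G$, such that $A_G^\top$ maps the router of $G$ to that of $G_0$. The substitution $x=A_Gx'$ fixes the cells. So if $q$ vanishes for $\|x\|>1/2$, then $L_q$ is $C^3$ near $G_0$, with norm $\mathcal O(\|q\|_4)$.

The gradients $\nabla L_{q_j}(G)$ span the parameter space at each regular $G$. To see this, let $v$ be orthogonal to all of them, and hence to $\nabla L_q(G)$ for all $q\in\mathcal Q$. Then $\sum_{l\in S}P_l^vz_l/\sum_{l\in S}z_l$ is free of $y$ on an open subset of each cell $S$. The variances are distinct, so the $P_l^v$ with $l\in S$ coincide and are free of $y$. Since $K\ge2$ and $v$ is centered, $v=0$.

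It follows from Lemma 1 and Proposition 1(ii) that, after relabeling,
$$\|G-\bar G\|\lesssim\mathcal E_p(G)^{1/2}\qquad\text{for all }G\in\Theta.\tag{10}$$
Therefore $H:=-\nabla^2L_p(\bar G)$ is positive definite. Both upper bounds now follow from Theorems 2 and 4.

We also record the gradient near a wall $W=(I,i,j)$ of $G$. If $q\in\mathcal Q$ is supported near a point of $W$, then
$$\partial_vL_q(G)=\langle q,\partial_v\ell_{G,S}|_{S=S_G(x)}\rangle+\Gamma_q^\top v,\qquad\Gamma_q^\top v:=\int_W\!\int qJ_W\,\frac{(v_{1i}-v_{1j})^\top x}{\|\beta_{1i}-\beta_{1j}\|}\,dy\,dx.\tag{11}$$
The outer integral is with respect to surface measure. Replacing $q$ by $q^\tau:=\chi_0(\nu_W^\top x/\tau)q$ makes the first term $\mathcal O(\tau\|v\|)$ and leaves $\Gamma_q$ unchanged.

**Step 2: An algebraic fact.** Call a regular $G$ *typical* if the numbers $1/\sigma_l$ are linearly independent over $\mathbb Q$, the $a_l$ are distinct, and $a_1-a_2$ is not parallel to $\beta_{11}-\beta_{12}$. Almost every regular $G$ is typical. We claim:

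*Let $G$ be typical and $u\in N(G)$. Suppose that on a nonempty relatively open part of every wall, $\partial_uJ_W(x,\cdot)$ lies in the span of $J_W(x,\cdot)$ and $1$. Then $u=0$.*

Fix such an $x$, and let $S,S'$ be the adjacent cells. Put $A=\sum_Sz_l$, $B=\sum_{S'}z_l$, $\dot A=\sum_SP_l^uz_l$ and $\dot B=\sum_{S'}P_l^uz_l$. Differentiating the hypothesis in $y$ gives, for a constant $c$,
$$(\dot A/A)'-(\dot B/B)'=c\,(A'/A-B'/B).$$
Distinct monomials in the $z_l$ have distinct coefficients of $y^2$ in their exponents. So the $z_l$ are algebraically independent over $\mathbb R(y)$, and we may work in the polynomial ring $\mathbb R(y)[z_1,\ldots,z_k]$.

Multiplying by $A^2B^2$ shows that the irreducible linear form $A$ divides $\dot AA'B^2$. It does not divide $B$. It does not divide $A'$ either, because $K\ge2$ and the variances differ. Hence $A$ divides $\dot A$, so the $P_l^u(x,\cdot)$ agree for $l\in S$. By symmetry they agree for $l\in S'$, and thus for $l\in S\cup S'$.

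Take any three indices. Each pair among them is the swapped pair of a wall whose set $I$ contains the third. So the differences of their polynomials $P_l^u$ vanish on three distinct hyperplanes in $x$. These differences have degree at most two, so they vanish identically. All $P_l^u$ therefore equal one polynomial $\pi_0(x)+\pi_1(x)y+\pi_2y^2$, with $\pi_1$ affine.

Let $\mu_l:=a_l^\top x+b_l$ and $u_{1l}=\lambda\beta_{1l}$. Integrating against $f(\cdot|\mu_l,\sigma_l)$ gives
$$\pi_0+\pi_1\mu_l+\pi_2(\mu_l^2+\sigma_l)=\lambda\beta_{1l}^\top x+u_{0l}.$$
Subtract the equations for $l\ne m$. The quadratic terms give $\nabla\pi_1=-\pi_2(a_l+a_m)$. Since $k\ge3$ and the $a_l$ are distinct, $\pi_2=0$ and $\pi_1$ is constant. The linear terms give $\pi_1(a_1-a_2)=\lambda(\beta_{11}-\beta_{12})$, so $\pi_1=\lambda=0$. The $P_l^u$ now coincide and are free of $y$, so $u=0$.

**Step 3: $H^{-1}e\notin N(\bar G)$ for almost every truth.** Consider the pairs $(t,G)$ for which $G$ is a regular critical point of $L_{p_t}$ with negative definite Hessian. By the implicit function theorem and separability, they lie on countably many local branches $G(t)$. On each branch, $G(t)$ and $H(t):=-\nabla^2L_{p_t}(G(t))$ are $C^1$ in any finite set of coordinates of $t$.

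The derivatives $\partial_jG(t)=H^{-1}\nabla L_{q_j}(G)$ span the parameter space. So each branch is locally a submersion in finitely many coordinates. By Fubini's theorem, $G(t)$ is typical for almost every $t$.

Let $u(t):=H(t)^{-1}e\ne0$, and let $\Psi(t)$ be its component orthogonal to $N(G(t))$. A zero of $\Psi$ at which $\partial_j\Psi\ne0$ is isolated on its coordinate line. Hence all partial derivatives of $\Psi$ vanish at almost every zero. It suffices to rule out such a zero at which $G=G(t)$ is typical.

Suppose there is one, and write $N=N(G)$. If $q\in\operatorname{span}\{q_j\}$ and $\nabla L_q(G)=0$, then perturbing the truth in direction $q$ leaves the critical point fixed. The derivative of $u$ in that direction is $H^{-1}\nabla^2L_q(G)u$, and it must lie in $N$.

So for each $w\in(HN)^\perp$, the functional $q\mapsto\partial_w\partial_uL_q(G)$ vanishes whenever $\nabla L_q(G)=0$. There is therefore a vector $w'$ with
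$$\partial_w\partial_uL_q(G)=\partial_{w'}L_q(G)$$
on the span of the $q_j$, and by density on $\mathcal Q$.

Apply this identity to $q^\tau$ and let $\tau\to0$. Moving along $u\in N$ fixes the wall, so we may differentiate (11) directly. We find that for $x\in W\cap U$,
$$(\partial_uJ_W-\lambda J_W)\,(w_{1i}-w_{1j})^\top x-J_W\,(w'_{1i}-w'_{1j})^\top x$$
is free of $y$. Since $H$ is positive definite, $(HN)^\perp$ is a complement of $N$. For each wall we can therefore choose $w$ with $w_{1i}-w_{1j}$ not parallel to $\beta_{1i}-\beta_{1j}$. Step 2 then gives $u=0$, a contradiction.

**Step 4: Lower bounds.** Let $u=H^{-1}e$. By Step 3, some wall $W=(I,i,j)$ of $\bar G$ has $(u_{1i}-u_{1j})^\top x\not\equiv0$ on $W$. As $J_W$ is not constant in $y$, there is $q\in\mathcal Q$, supported near a point of $W$, with $\Gamma_q^\top u\ne0$. Put $w_*:=H^{-1}\Gamma_q$, so that $e^\top w_*\ne0$.

Let $p':=p+\alpha q^\tau$ with $\alpha,\tau\to0$, and let $\rho=\mathcal E_p^{1/2}$. By (5), with $C$ independent of $\tau$,
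$$\langle p',\ell_G-\bar\ell\rangle\le-\rho(G)^2+C\alpha\rho(G).\tag{12}$$
Fix $R_1\ge\|w_*\|$, and suppose that $\tau\ge C'\alpha$ with $C'$ large depending on $R_1$. For $\|w\|\le R_1$, the wall of $\bar G+\alpha w$ stays in the slab where $q^\tau=q$. Hence, uniformly in such $w$,
$$\alpha^{-2}\langle p',\ell_{\bar G+\alpha w}-\bar\ell\rangle=\Gamma_q^\top w-\tfrac12w^\top Hw+o(1).\tag{13}$$

For part (i), take $\alpha=Mn^{-1/3}$ and $\tau=C'\alpha$, and sample from $p'$. By (6), (7), (10) and (12), we can choose $R_1$ independently of $M$ so that $\widehat G_n=\bar G+\alpha\hat w$ with $\|\hat w\|\le R_1$, except with probability $\mathcal O(M^{-3/2})$. On this event, comparing the likelihoods at $\hat w$ and $w_*$ gives
$$\tfrac12(\hat w-w_*)^\top H(\hat w-w_*)\le o(1)+2\alpha^{-2}Z(C\alpha).$$
By (6), the last term has mean $\mathcal O(M^{-3/2})$. So for large $M$, and then large $n$, the event
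$$|e^\top(\widehat G_n-\bar G)|\ge\tfrac12M|e^\top w_*|\,n^{-1/3}$$
has probability at least $1/2$ under $p'$. Since $n\chi^2(p',p)\lesssim n\alpha^2\tau\lesssim M^3$, the Cauchy–Schwarz inequality shows that it has probability at least $e^{-CM^3}/4$ under $p$. As $M$ can be arbitrarily large, (i) follows.

For part (ii), take $\tau=\tau_n$ and $\alpha=c_1\varepsilon_n$ with $c_1$ small. As in Appendix B.5, $p'\in\mathcal N_n(p)$ and $\chi^2(p',p)\le1/(2n)$. The projections of $p'$ converge to $\bar\ell$, so for large $n$ they are regular by Appendix C.1. By (10) and (12), their parameters lie within $\mathcal O(\alpha)$ of $\bar G$. Then (13) gives $\bar G'=\bar G+\alpha(w_*+o(1))$. Since $e^\top w_*\ne0$, this proves (ii). ∎
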